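# Finite Symmetry Without a Shared Frame: What Local Transports Allow on Spheres

Claude

*Autonomous unpublished manuscript*

## Abstract

A group of rotations moves every point of a ball with the same matrices. A group of diffeomorphisms need not: each point has its own tangent frame, and only the stabilizer of that point must be represented there. We use this freedom to answer, negatively, the question whether every finite group acting smoothly and faithfully on $S^{n-1}$ is isomorphic to a subgroup of $O(n)$. The earlier counterexamples were topological actions, and Zimmermann left the smooth case open. Our groups are products of Heisenberg groups at distinct odd primes. A linear representation needs room for all the factors at once, whereas a stabilizer with few nonabelian factors lets the remaining primes share coordinates. We join these narrow local representations by transports and realize them as the tangent spaces of an action on the standard disk. The product over the odd primes up to $293$ acts on $S^{16420}$, although its smallest faithful real representation has dimension $16546$. In large dimension $n$, the faithful dimension reaches a constant times $n^2/\log n$, which is the optimal order for nilpotent groups. The same conclusions hold for disks and Euclidean spaces. We also obtain convex polytopes whose combinatorial automorphism groups have no faithful representation in their own dimension.

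## 1 Introduction

A smooth action of a finite group on a sphere can be far from linear. The group itself has seemed more rigid: even when the action is exotic, one expects some other, orthogonal action of that group on the same sphere. Write $d_{\min}(G)$ for the *faithful width* of $G$, the least dimension of a faithful real representation. The question is whether a smooth faithful action on $S^{n-1}$ forces $d_{\min}(G)\le n$. Zimmermann (2012, 2017) studied it, found topological counterexamples, and left the smooth case open. Guazzi, Mecchia and Zimmermann (2011) studied the companion question for $\mathbb R^n$.

Our approach has a parallel in a paper on attention. Sarkar, Mukherjee and Sato (2026) give each entity its own frame and compare frames through transports, so that a single shared frame is only the flat special case. They also show that averaging in convex cells forces the faithful width, and that a cover of the group can be narrower. A similar contrast arises for group actions. A smooth action on a disk need not respect its convex structure, so averaging need not produce a fixed point. This suggests a rule: *represent the stabilizers, then transport between them*.

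The rule gives a large saving. Let $G_x$ be the product of the Heisenberg groups over the odd primes up to $x$. Its faithful width is twice the sum of those primes, yet it acts smoothly and faithfully on the disk of dimension $56x+13$. The linear dimension is governed by the sum of the primes, and the smooth dimension by the largest one.

Section 2 computes the shared and local widths. Section 3 joins the local frames over a contractible complex. Section 4 turns that complex into a disk and shows that the gap has the optimal order among nilpotent groups. The main text gives sketches, and Appendix A gives complete proofs.

Throughout, spheres and disks have their standard smooth structures. The numerical constants are not optimized.

## 2 Independent frames and transported actions

A *$G$-bundle* is a vector bundle with a fibrewise linear action covering an action on its base. An element $g$ transports the fibre at $y$ to the fibre at $gy$. Thus the fibre at $y$ is a representation of the stabilizer $G_y$. The tangent bundle of a smooth action is the basic example.

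### 2.1 What a shared frame forces

**Proposition 1 (Shared frames).** *Let $G$ be finite.*

*(a) If $G$ acts smoothly and faithfully on a connected $n$-manifold and fixes a point, then $n\ge d_{\min}(G)$.*

*(b) Suppose a $G$-bundle over a connected graph has $G$-invariant invertible transports along the edges. If every loop product is the identity, then all fibres are restrictions of one representation of $G$.*

*Proof.* For (a), average a Riemannian metric. An isometry of a connected manifold is determined by its value and derivative at one point, so the tangent representation at the fixed point is faithful. For (b), $G$ acts on the space of parallel sections, and evaluation identifies that space with each fibre. ∎

An affine action on a convex body fixes the mean of any orbit, so (a) applies to it. A counterexample on a disk must have no fixed point.

### 2.2 Where a narrow frame can come from

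Fix an integer $x\ge7$, and let $p_1,\dots,p_r$ be the odd primes up to $x$. Let $P_i$ be the group of upper unitriangular $3\times3$ matrices over $\mathbb F_{p_i}$, with centre $Z_i$. Put
$$G=G_x=P_1\times\cdots\times P_r .$$
The factors have coprime orders, so every subgroup $H$ is the product of the groups $H_i=H\cap P_i$.

Call $H$ *small* if it contains every $Z_i$ and $H_i=P_i$ for at most two indices. Its other factors are then abelian.

**Theorem 2 (Shared width and local width).** *We have $d_{\min}(G)=2\sum_i p_i$. There are faithful complex representations $V_i$ of $P_i$, and $W_H$ of each small subgroup $H$, all of dimension $7x$, such that*
$$W_H|_{H_i}\cong V_i|_{H_i}\qquad\text{for every }i. \tag{1}$$

*Proof sketch.* An irreducible representation of $G$ that detects several centres has dimension equal to the product of the corresponding primes, so combining factors saves nothing. On an abelian $H_i$, however, every representation splits into characters. If $\alpha$ and $\beta$ are characters of different factors, the single character $\alpha\beta$ restricts to $\alpha$ on one and to $\beta$ on the other. All the abelian factors can therefore share one block of coordinates (Lemmas A.1 and A.2). ∎

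Equation (1) supplies the transports. It allows any two of these fibres to be joined along an edge whose stabilizer lies in a single $P_i$.

## 3 The stabilizers determine the width

We need a contractible base on which the local representations fit together. Its dimension must stay bounded as the number of primes grows.

**Theorem 3 (A narrow carrier).** *There is a finite contractible $G$-complex $K$ of dimension at most $6$, with all stabilizers normal, carrying a real $G$-bundle $\zeta$ of rank $56x$. Whenever $L$ is normal in $G$ and $L<L'\le G_z$,*
$$\dim\zeta_z^{L}-\dim\zeta_z^{L'}\ge8. \tag{2}$$

*Proof sketch.* Start with a graph whose stabilizers are small and whose fixed sets have suitable Euler characteristics. Put the representations $W_H$ on it. For each prime, attach edges and disks until the corresponding fixed sets are acyclic modulo that prime. The bundle crosses the edges by (1). It crosses the disks because the automorphism group of a complex representation is connected. Free cells then complete the construction, after a product with a suspension has cancelled the finiteness obstruction (Lemmas A.3–A.6 and Theorem A.7). ∎

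**The cover behind the construction.** On the connected graph formed by the edges in this sketch, choose invariant transports. The lifts of elements of $G$ to the universal covering tree form an infinite group that maps onto $G$, and the transports represent this cover in complex dimension $7x$. If all loop products were trivial, Proposition 1(b) would give a representation of $G$ of that dimension. It would be faithful on the centre and hence faithful, which is impossible for large $x$. The saving therefore depends on nontrivial holonomy.

## 4 From a carrier complex to smooth actions

### 4.1 Actions below the faithful width

**Theorem 4 (Smooth actions).** *For every $x\ge7$ and every $n\ge56x+13$, the group $G_x$ acts smoothly and faithfully on $D^n$, on $S^{n-1}$ and on $\mathbb R^n$. Consequently, for $n=16421$ and for all sufficiently large $n$, each of these manifolds has a finite group of diffeomorphisms that is not isomorphic to a subgroup of $O(n)$.*

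*Proof sketch.* Add trivial directions to $\zeta$ until it has rank $n$. Replace each orbit of cells of $K$ by an orbit of handles, with tangent spaces prescribed by the bundle. Inequality (2) lets the attaching spheres avoid points with larger stabilizers. The result is a compact contractible manifold with simply connected boundary, and hence a disk (Lemma A.8 and Theorem A.9). ∎

| $x$ | factors | disk dimension $56x+13$ | $d_{\min}(G_x)$ |
|---:|---:|---:|---:|
| 293 | 61 | 16,421 | 16,546 |
| 997 | 167 | 55,845 | 152,250 |
| 9,973 | 1,228 | 558,501 | 11,472,788 |

**Table 1. Smooth and linear widths.** Each group also acts on the boundary sphere, one dimension lower.

### 4.2 How far below: the ceiling

**Theorem 5 (Nilpotent width law).** *Let $w(n)$ be the largest faithful width of a finite nilpotent group acting smoothly and faithfully on $S^{n-1}$. Then*
$$w(n)=\Theta\!\left(\frac{n^2}{\log n}\right).$$
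*The same holds with $D^n$ or $\mathbb R^n$ in place of $S^{n-1}$.*

*Proof sketch.* Theorem 4 and the prime number theorem give the lower bound. For the upper bound, each Sylow subgroup embeds in $O(n)$. Those at primes above $n$ are abelian and fit together in one torus (Theorem A.10). ∎

**Corollary 6 (Polytopes).** *There is $c>0$ such that, for all large $n$, some simplicial $n$-polytope has a combinatorial automorphism group of faithful width at least $cn^2/\log n$.*

For large $n$, this group cannot act faithfully by affine maps on any $n$-dimensional convex body. The proof is Corollary A.11.

## 5 Related work and scope

**Groups acting on spheres.** Smooth finite group actions on $S^3$ are conjugate to orthogonal ones (Dinkelbach and Leeb, 2009). Groups acting smoothly on $S^4$ and preserving orientation embed in $SO(5)$ (Chen, Kwasik and Schultz, 2016, completing work of Mecchia and Zimmermann). Guazzi et al. (2011) give a positive answer for acyclic manifolds of dimensions three and four. For $p$-groups the answer is positive in every dimension (Dotzel and Hamrick, 1981). The closest negative result is Zimmermann (2017), who obtains topological counterexamples on $S^d$ for every $d>5$ using Milnor groups and double suspension. We know of no earlier smooth counterexample.

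**Complexes, bundles, and thickening.** Oliver (1975) determined which groups act on disks without fixed points, and Lemmas A.3–A.5 follow his method. Edmonds and Lee (1975), Pawałowski (1989) and Oliver (1996) build smooth actions from equivariant bundles, including bundles whose fibres agree only on subgroups of prime-power order. Lemma A.8 is a version of their thickening procedure. The tensor-product argument in Theorem A.7 is adapted from Oliver (1996). These works aim to prescribe fixed sets and tangent data, and allow large representations of the whole group to be added. Adding one faithful representation would destroy our conclusion. The new ingredients here are the local representations of Theorem 2 and their assembly at a rank below $d_{\min}$.

**Frames, covers, and convexity.** From Sarkar et al. (2026) we take the vocabulary of frames, transports and faithful width. They use a cover to get below that width. Lemma A.1 resembles their width calculation for powers of $A_5$. Bokowski, Ewald and Kleinschmidt (1984) found a polytope with a combinatorial symmetry that no realization makes affine. In Corollary 6 the obstruction lies in the abstract group, so changing the polytope cannot remove it.

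## 6 Discussion and limitations

A linear action fixes the origin, where one tangent space must represent the entire group. A smooth action can distribute that task among different points. For nilpotent groups, the largest possible ratio between the two dimensions has the order of the number of primes up to $n$.

The dimensions here are large, and we do not determine the first one in which a counterexample exists. The actions are obtained by handle attachment rather than by formulas, and they have nontrivial stabilizers. The upper bound in Theorem 5 concerns nilpotent groups only. The growth of the faithful width over all finite subgroups of $\mathrm{Diff}(S^{n-1})$ remains to be determined.

## A Full statements and proofs

| main text | full statement and proof |
|---|---|
| Theorem 2 (shared and local width) | Lemmas A.1 and A.2 |
| Theorem 3 (narrow carrier) | Lemmas A.3–A.6 and Theorem A.7 |
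| Theorem 4 (smooth actions) | Lemma A.8 and Theorem A.9 |
| Theorem 5 (nilpotent width law) | Theorem A.10 |
| Corollary 6 (polytopes) | Corollary A.11 |

### Setting and conventions

A *$G$-complex* is a $G$-CW complex, built from orbits of cells $G/L\times D^j$. Such an orbit is *free* if $L=1$. Superscripts denote fixed sets, $\chi$ is the Euler characteristic, and $<$ denotes proper inclusion. A space is *$\mathbb F_p$-acyclic* if it has the mod-$p$ homology of a point.

**The groups.** The centre $Z_i$ has order $p_i$, and $P_i/Z_i\cong C_{p_i}^2$. Strictly between $Z_i$ and $P_i$ lie $p_i+1$ subgroups $A_{i0},\dots,A_{ip_i}$. They are abelian, and any two intersect in $Z_i$ and generate $P_i$. The normal subgroups of $P_i$ are $1$, $Z_i$, the $A_{ij}$ and $P_i$. Those of $G$ are their products. In particular, small subgroups are normal.

An irreducible complex representation of $P_i$ is either one-dimensional and trivial on $Z_i$, or faithful of dimension $p_i$ with $Z_i$ acting by scalars. Fix one representation $\sigma_i$ of the second kind, and characters $\lambda_{ij}$ with kernels $A_{ij}$.

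**Four standard facts.**

**(F1)** For a finite group $\Gamma$, finitely generated projective $\mathbb F_p\Gamma$-modules are injective and are determined by their Brauer characters. A module is projective if its restriction to a Sylow $p$-subgroup is projective (see Serre, 1977, Part III).

**(F2)** Let $\Lambda$ be a finitely generated $\mathbb ZG$-module that is free over $\mathbb Z$. Suppose that for every prime $p$ dividing $|G|$, the module $\Lambda/p\Lambda$ is projective over the $\mathbb F_p$-group algebra of a Sylow $p$-subgroup. Then $\Lambda$ is projective (Nakayama and Rim; see Brown, 1982, §VI.8).

**(F3)** For every positive integer $t$, a finitely generated projective $\mathbb ZG$-module embeds in a finitely generated free module with finite cokernel of order prime to $t$ (Swan, 1960).

**(F4)** A compact contractible smooth manifold of dimension $n\ge6$ with simply connected boundary is diffeomorphic to $D^n$ (Smale; see Milnor, 1965, §9).

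### Shared and local widths

**Lemma A.1 (Faithful width).** $d_{\min}(G)=2\sum_i p_i$.

*Proof.* Since $|G|$ is odd, every nontrivial real irreducible representation is a complex irreducible one viewed over $\mathbb R$. The latter is a tensor product of irreducibles of the factors. If $I$ is the set of indices whose centres act nontrivially, its real dimension is
$$2\prod_{i\in I}p_i\ \ge\ 2\sum_{i\in I}p_i.$$
In a faithful representation, each index belongs to $I$ for some constituent. This proves the lower bound, and $\bigoplus_i\sigma_i$ attains it. ∎

Call a representation $W$ of $H\le G$ *separating* if, for every normal subgroup $L$ of $G$ contained in $H$, the pointwise stabilizer of $W^L$ in $H$ is exactly $L$. This property survives restriction, conjugation by $G$, and the addition of summands. Taking $L=1$ shows that it implies faithfulness.

Put
$$U_i=\sigma_i\oplus\bigoplus_{j=0}^{p_i}\lambda_{ij},\qquad \dim U_i=2p_i+1.$$
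Obtain $V_i$ from $U_i$ by adding trivial summands until the dimension is $7x$.

**Lemma A.2 (Local representations).** *Each $V_i$ is separating. Every small subgroup $H$ has a separating complex representation $W_H$ of dimension $7x$ satisfying (1).*

*Proof.* The representation $U_i$ is faithful. Its $A_{ij}$-fixed subspace contains $\lambda_{ij}$, whose kernel is $A_{ij}$. Its $Z_i$-fixed subspace contains all the $\lambda_{ij}$, whose common kernel is $Z_i$. Hence $U_i$ and $V_i$ are separating.

For each $i$, choose a separating summand $R_i$ of $U_i|_{H_i}$ as follows. If $H_i=P_i$, take $R_i=U_i$.

Otherwise $H_i$ is abelian. Let $R_i$ be the sum of one character occurring in $\sigma_i|_{H_i}$ and one $\lambda_{ij}|_{H_i}$ with $A_{ij}\ne H_i$. The second character has kernel $Z_i$, and the first is faithful on $Z_i$. The only normal subgroups of $G$ inside $H_i$ are $1$, $Z_i$ and $H_i$, so $R_i$ is separating. List the remaining $2p_i-1$ characters of $U_i|_{H_i}$, followed by trivial characters, as $\alpha_{i,1},\dots,\alpha_{i,2x-1}$.

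View these as representations of $H$ through its projections, and form
$$\bigoplus_{i=1}^r R_i\ \oplus\ \bigoplus_{t=1}^{2x-1}\ \bigotimes_{i:\,H_i\ne P_i}\alpha_{i,t}.$$
Since $2r\le x-1$, its dimension is at most
$$2(2x+1)+2r+(2x-1)\le7x.$$
Add trivial summands to obtain $W_H$ of dimension $7x$. Its restriction to $H_i$ is $U_i|_{H_i}$ plus trivial summands, which is (1).

Finally, let $L\le H$ be normal in $G$. Then $W_H^L$ contains each $R_i^{L_i}$. An element $h$ fixing $W_H^L$ pointwise therefore has $h_i\in L_i$ for all $i$, so $h\in L$. ∎

### A two-dimensional base

**Lemma A.3 (Euler characteristics).** *There is a finite $G$-graph $X_0$, a disjoint union of pieces $G/H\times\Delta_H$ with $H$ small and $G$ acting trivially on $\Delta_H$, such that $\chi(X_0^J)=1$ whenever $J\le G$ has at most one noncyclic factor.*

*Proof.* Consider the formal integer combination of $G$-sets
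$$e_i=\sum_{j=0}^{p_i}[P_i/A_{ij}]-[P_i/Z_i].$$
We count its $J$-fixed points with signs.

- If $J_iZ_i=Z_i$, the count is $(p_i+1)p_i-p_i^2=p_i$.
- If $J_iZ_i=A_{ij}$ for some $j$, it is again $p_i$.
- If $J_iZ_i=P_i$, it is $0$.

Put $I(J)=\{i:J_iZ_i=P_i\}$. Under the hypothesis on $J$, this set has at most one element.

Define integers $b_T$ for subsets $T\subseteq\{1,\dots,r\}$ of size at most two. For pairs, use the Chinese remainder theorem to choose $b_T\equiv1\pmod{p_l}$ for $l\in T$ and $b_T\equiv0\pmod{p_l}$ for $l\notin T$. Then set
$$b_{\{i\}}=1-\sum_{j\ne i}b_{\{i,j\}},\qquad b_\varnothing=1-\sum_{T\ne\varnothing}b_T.$$
By construction,
$$\sum_{T\supseteq I}b_T=1\qquad\text{whenever }|I|\le1. \tag{3}$$
Moreover, $p_l$ divides $b_T$ whenever $l\notin T$. Indeed, modulo $p_l$ we have $b_{\{i\}}\equiv1-b_{\{i,l\}}\equiv0$ for $i\ne l$, and then $b_\varnothing\equiv1-\sum_{T\ni l}b_T=0$.

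Thus
$$\Theta=\sum_{|T|\le2}\frac{b_T}{\prod_{i\notin T}p_i}\ \prod_{i\notin T}e_i$$
has integer coefficients, where the product of $G$-sets is Cartesian. It expands as $\sum_Hc_H[G/H]$ with every $H$ small. Its signed number of $J$-fixed points is $\sum_{T\supseteq I(J)}b_T$, which equals $1$ by (3).

For each nonzero $c_H$, choose a graph $\Delta_H$ with Euler characteristic $c_H$. Use $c_H$ points if $c_H>0$, and a bouquet of $1-c_H$ circles otherwise. ∎

**Lemma A.4 (Filling one stratum).** *Let $\Gamma=\bar P\times\Gamma'$, where $\bar P$ is a finite $p$-group and $|\Gamma'|$ is prime to $p$. Let $X$ be a finite $\Gamma$-complex of dimension at most two. Assume:*

*(i) $H_2(X;\mathbb F_p)=0$;*

*(ii) $\chi(X^g)=1$ for every $g\in\Gamma'$, including the identity;*

*(iii) either $\bar P=1$, or the subcomplex $X_s$ of points with nontrivial stabilizer in $\bar P$ is $\mathbb F_p$-acyclic.*

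*Then $X$ can be made $\mathbb F_p$-acyclic by attaching the same finite number of free orbits of $1$-cells and of $2$-cells.*

*Proof.* By (ii), $X$ is nonempty. Attach $a$ free orbits of edges to obtain a connected complex $X'$. Its only possible nonzero reduced homology over $\mathbb F_p$ is $N=H_1(X';\mathbb F_p)$.

We claim that $N$ is projective over $\mathbb F_p\Gamma$. This is automatic if $\bar P=1$. Otherwise, the relative chain complex
$$0\to C_2\to C_1\to C_0\to0$$
of $(X',X_s)$ consists of free $\mathbb F_p\bar P$-modules. By (iii), its homology is $N$, in degree one. Both the injection $C_2\to C_1$ and the surjection $C_1\to C_0$ split over $\bar P$, the former by (F1). Hence $N$ is projective over $\bar P$, and so over $\Gamma$.

Let $\beta$ be the Brauer character of $N$. The cellular chain groups of $X'$ are permutation modules, so additivity gives
$$1-\beta(g)=\chi\bigl((X')^g\bigr)\qquad(g\in\Gamma').$$
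By (ii), $\beta(g)=0$ for $g\ne1$, and $\beta(1)=a|\Gamma|$. Now (F1) gives $N\cong(\mathbb F_p\Gamma)^a$.

Represent a module basis of $N$ by loops, and attach a free orbit of disks along each. The connecting map from these disks to $N$ is an isomorphism, so the resulting complex is $\mathbb F_p$-acyclic. ∎

**Lemma A.5 (The base).** *There is a finite simply connected $G$-complex $Y$ such that $\Lambda=H_2(Y;\mathbb Z)$ is projective over $\mathbb ZG$. It is obtained from $X_0$ by attaching $1$-cells and $2$-cells, each with a stabilizer that is normal in $G$ and contained in a single $P_i$.*

*Proof.* Fix $i$, write $p=p_i$, and put $\Gamma'=\prod_{l\ne i}P_l$. Starting from $X_0$, we apply Lemma A.4 successively to the fixed sets of
$$Q=P_i,\qquad Q=A_{i0},\dots,A_{ip},\qquad Q=Z_i.$$
The acting group is $G/Q=(P_i/Q)\times\Gamma'$, so the new cells have stabilizer $Q$ in $G$.

Each application adds equally many orbits of edges and disks with the same stabilizer. It therefore changes no Euler characteristic of a fixed set. Hypothesis (ii) always holds, by Lemma A.3 with $J=Q\times\langle g\rangle$. We check the other hypotheses in order.

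1. For $Q=P_i$, the fixed set is a graph and $\bar P=1$. Call the resulting $\mathbb F_p$-acyclic fixed set $B$.

2. For $Q=A_{ij}$, the fixed set is $X_0^{A_{ij}}\cup B$, and $X_s=B$. All its $2$-cells lie in $B$, so (i) holds. Call the resulting $\mathbb F_p$-acyclic fixed set $B_j$.

3. For $Q=Z_i$, the fixed set is $X_0\cup\bigcup_jB_j$, and $X_s=\bigcup_jB_j$. Any two of the $B_j$ intersect in $B$, so $X_s$ is $\mathbb F_p$-acyclic by Mayer–Vietoris. It contains all the $2$-cells, so (i) holds again.

We obtain an $\mathbb F_{p_i}$-acyclic $G$-complex $Y_i\supseteq X_0$. Glue the $Y_i$ along $X_0$. Their union is connected. Attach finitely many free orbits of disks to kill its fundamental group, and call the result $Y$.

Since $Y$ has dimension at most two, $\Lambda$ is free over $\mathbb Z$. The group $P_i$ acts freely outside $Y_i$, so $C_*(Y,Y_i;\mathbb F_{p_i})$ consists of free $\mathbb F_{p_i}P_i$-modules. Acyclicity of $Y_i$ and simple connectivity of $Y$ give an exact sequence
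$$0\to\Lambda/p_i\Lambda\to C_2\to C_1\to C_0\to0.$$
It splits from the right, so $\Lambda/p_i\Lambda$ is projective over $\mathbb F_{p_i}P_i$. Apply (F2). ∎

### Transports over a finite contractible complex

**Lemma A.6 (Extending the frames).** *The complex $Y$ carries a complex $G$-bundle $\eta$ of rank $7x$ whose fibres are separating representations of their stabilizers.*

*Proof.* Over $G/H\times\Delta_H$, use $G\times_H(\Delta_H\times W_H)$. We maintain the condition
$$\eta_y|_{G_y\cap P_i}\cong V_i|_{G_y\cap P_i}\qquad\text{for all }y\text{ and }i. \tag{4}$$
It holds over the identity coset by (1). It holds over the other cosets because conjugation by $G$ preserves the isomorphism class of $V_i$.

Consider the next orbit of cells $G/Q\times D^j$, with $Q\le P_i$ and $j\in\{1,2\}$. Pull the bundle back along the attaching map of one cell. This gives a $Q$-bundle over $S^{j-1}$, with trivial action on the base and with every fibre isomorphic to $V_i|_Q$.

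This bundle is a product. For $S^0$ that is immediate. For $S^1$ it follows because $\operatorname{Aut}_Q(V_i)$ is a product of complex general linear groups and is therefore connected. We may thus glue in $G\times_Q(D^j\times V_i)$, preserving (4).

Every fibre is a conjugate of some $W_H$ or a restriction of some $V_i$. It is separating by Lemma A.2. ∎

**Theorem A.7 (Carrier).** *There is a finite contractible $G$-complex $K$ of dimension at most six, with normal stabilizers, and a real $G$-bundle $\zeta$ over it of rank $56x$ satisfying (2).*

*Proof.* All tensor products below are over $\mathbb Z$, with diagonal action.

*Step 1: an infinite contractible carrier.* Attach countably many free orbits of $2$-cells to $Y$ by constant maps, and extend $\eta$ over them. The second homology becomes $\Lambda\oplus\bigoplus_{\mathbb N}\mathbb ZG$. This module is free by the Eilenberg swindle, since $\Lambda$ is projective.

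By Hurewicz, we can attach free orbits of $3$-cells along a basis. The result $Y_\infty$ is simply connected and acyclic, hence contractible.

The real bundle underlying $\eta^{\oplus4}$ has rank $56x$, and its second Stiefel–Whitney class is $4c_1(\eta)\bmod2=0$. Real bundles of rank at least three over $S^2$ are classified by that class. The bundle is therefore trivial on each attaching sphere, and it extends to a real $G$-bundle $\zeta_\infty$ over $Y_\infty$.

*Step 2: $\Lambda\otimes\Lambda$ is stably free.* By (F3), choose an exact sequence
$$0\to\Lambda\to F\to T\to0$$
with $F$ finitely generated and free and $T$ finite. Choose a second embedding $\Lambda\to F'$ in a finitely generated free module, with finite cokernel of order prime to $|T|$. It induces an isomorphism $T\otimes\Lambda\cong T\otimes F'$.

Tensor the displayed sequence with $\Lambda$, and separately with $F'$. A free $\mathbb ZG$-module tensored with a $\mathbb Z$-free module is free. Schanuel's lemma therefore gives
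$$(\Lambda\otimes\Lambda)\oplus(F\otimes F')\cong(\Lambda\otimes F')\oplus(F\otimes\Lambda),$$
in which the last three terms are finitely generated and free.

*Step 3: a finite contractible complex.* Put $Y'=Y\times\Sigma Y$, where $\Sigma$ is unreduced suspension. This is a finite simply connected $G$-complex of dimension at most five. Its stabilizers are intersections of normal subgroups. By Künneth, its reduced homology consists of
$$H_2=\Lambda,\qquad H_3=\Lambda,\qquad H_5=\Lambda\otimes\Lambda.$$
Choose $\Lambda'$ such that $E=\Lambda\oplus\Lambda'$ is finitely generated and free. We attach finitely many free orbits of cells in three rounds, using Hurewicz to represent homology classes by spheres.

First attach $3$-cells realizing the projection $E\to\Lambda=H_2$. This kills $H_2$. The new $H_3$ is an extension of the projective module $\Lambda'$ by $\Lambda$, so it is isomorphic to $E$.

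Next attach $4$-cells along a basis of $H_3$. The complex is now $4$-connected, and its only possible nonzero reduced homology is $H_5=\Lambda\otimes\Lambda$.

Finally, use Step 2 to make $H_5$ free by attaching $5$-cells along constant maps, and attach $6$-cells along a basis. The resulting finite complex $K$ is contractible.

*Step 4: the bundle.* The projection $Y'\to Y\subseteq Y_\infty$ extends to a $G$-map $\phi:K\to Y_\infty$, because the added cells are free and the target is contractible. Put $\zeta=\phi^*\zeta_\infty$.

Condition (2) is vacuous when $G_z=1$. Otherwise $G_z\le G_{\phi(z)}$ forces $\phi(z)\in Y$, so $\zeta_z$ consists of four copies of a separating complex representation of $G_z$. Passing from $L$ to $L'$ lowers the fixed dimension by at least one complex dimension in each copy. This gives (2). ∎

### Thickening at the prescribed width

**Lemma A.8 (Equivariant thickening).** *Let $K$ be a finite $G$-complex of dimension at most $k$ with normal stabilizers, and let $\xi$ be a real $G$-bundle of rank $n$ over it. Suppose that, for every $z\in K$ and every normal subgroup $L$ of $G$ contained in $G_z$,*
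$$\dim\xi_z^L\ge2k+1,\qquad \dim\xi_z^L-\dim\xi_z^{L'}\ge k\quad(L<L'\le G_z).$$
*Then there is a compact smooth $n$-dimensional $G$-manifold $M$, built from handles of index at most $k$, and a $G$-homotopy equivalence $f:M\to K$ with $TM\cong f^*\xi$ as $G$-bundles.*

*Proof.* We induct over orbits of cells. The handles have the form $G\times_L(D^j\times D(V))$, where $V$ is an orthogonal representation of $L$ and $L$ acts trivially on $D^j$. Corners are smoothed equivariantly.

Suppose $M$, $f$ and the bundle isomorphism have been built for a subcomplex $K'$. Let the next orbit be $G/L\times D^j$, with attaching map $a:S^{j-1}\to(K')^L$. Over the characteristic disk, trivialize $\xi$ as an $L$-bundle with fibre $\mathbb R^j\oplus V$. Then
$$\dim V^L\ge2k+1-j\ge j+1.$$
If $j=0$, add the disjoint piece $G\times_LD(V)$. Otherwise choose $b:S^{j-1}\to M^L$ and a homotopy from $fb$ to $a$ in $(K')^L$.

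*The attaching sphere.* At each $y\in M$, the tangent representation is the restriction of $\xi_{f(y)}$ to $G_y$. Thus every component of $M^L$ has dimension at least $2k+1$. For $L'>L$, the submanifold $M^{L'}$ has codimension at least $k$ in $M^L$.

Taking $L$-fixed sets of the existing handles gives a handle decomposition of $M^L$ with indices at most $k$. The dual handles have indices at least $k+1$, so $(M^L,\partial M^L)$ is $k$-connected. We can therefore deform $b$ into $\partial M^L$.

Since $j-1<k$, transversality moves $b$ off all the $\partial M^{L'}$. Its image now lies in the manifold $\Omega$ of boundary points with stabilizer exactly $L$.

The group $G/L$ acts freely on $\Omega$, and every component of the quotient has dimension at least $2k>2(j-1)$. Deform the projection of $b$ to an embedding, and lift the deformation. The translates of $b$ then form an equivariant embedding $G/L\times S^{j-1}\to\partial M$.

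*The framing.* Let $\nu$ be the normal $L$-bundle of $b$ in $\partial M$. The tangent bundle of the sphere, together with the inward normal line of $M$, is identified with $TD^j|_{S^{j-1}}=\mathbb R^j$. The existing bundle isomorphism and the homotopy to $a$ give an $L$-isomorphism
$$\mathbb R^j\oplus\nu=b^*TM\ \cong\ S^{j-1}\times(\mathbb R^j\oplus V). \tag{5}$$
Its restriction to the first summand is a map from $S^{j-1}$ to the Stiefel manifold of $j$-frames in $\mathbb R^j\oplus V^L$. That manifold is $(\dim V^L-1)$-connected, so the map deforms to the constant standard frame.

By homotopy lifting, (5) deforms through $L$-isomorphisms to one that is the identity on $\mathbb R^j$. Scaling its off-diagonal block to zero gives $\mathrm{id}\oplus\tau$, where $\tau:\nu\cong S^{j-1}\times V$.

*The handle.* Attach $G\times_L(D^j\times D(V))$ using $\tau$ and an equivariant tubular neighbourhood. The new manifold equivariantly deformation retracts onto the union of $M$ and the core disks. The homotopy to $a$ and the characteristic map extend $f$ to a $G$-homotopy equivalence onto the enlarged subcomplex.

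Over this union, the tangent bundle and the pullback of $\xi$ are formed by gluing the same product bundle to $TM$. The gluing maps are $\mathrm{id}\oplus\tau$ and (5), respectively. They are homotopic, so the bundles are isomorphic. This completes the induction. ∎

**Theorem A.9 (Smooth actions).** *For $n\ge56x+13$, the group $G_x$ acts smoothly and faithfully on $D^n$, $S^{n-1}$ and $\mathbb R^n$. For $x=\lfloor(n-13)/56\rfloor$ and $n\to\infty$,*
$$d_{\min}(G_x)=(1+o(1))\frac{n^2}{3136\log n}.$$

*Proof.* Apply Lemma A.8 with $k=6$ to $\xi=\zeta\oplus\mathbb R^{n-56x}$. The trivial summand supplies the first hypothesis, and (2) supplies the second.

The resulting manifold $M$ is compact and contractible. Its dual handles have indices at least $n-6\ge3$, so $\partial M$ is simply connected. By (F4), $M\cong D^n$.

An element acting trivially on $M$ acts trivially on every tangent space. The case $L=1$ of (2) shows that it is the identity. The action is therefore faithful on $M$ and on its interior, which is diffeomorphic to $\mathbb R^n$.

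An element fixing $\partial M$ pointwise also fixes the inward unit normal for an invariant metric. Its derivative at a boundary point is then the identity, so it acts trivially on $M$. Hence the action on $S^{n-1}$ is faithful too.

The asymptotic formula follows from Lemma A.1 and $\sum_{p\le x}p\sim x^2/(2\log x)$. For the explicit case in Theorem 4, the odd primes up to $293$ sum to $8273$, and
$$2\cdot8273=16546>16421=56\cdot293+13.\qquad∎$$

### Ceiling and polytopes

**Theorem A.10 (Nilpotent ceiling).** *Let $n\ge2$. If a finite nilpotent group $\Gamma$ acts smoothly and faithfully on $S^{n-1}$, $D^n$ or $\mathbb R^n$, then*
$$d_{\min}(\Gamma)\le n\bigl(\pi(n)+1\bigr),$$
*where $\pi(n)$ counts the primes up to $n$.*

*Proof.* We first show that each Sylow subgroup $P$ embeds in $O(n)$. On $\mathbb R^n$, Smith theory gives a $P$-fixed point (Bredon, 1972, Chapter III), and Proposition 1(a) applies. For $D^n$, restrict to the interior.

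For the sphere, we use the theorem of Dotzel and Hamrick (1981). For a smooth action of a $p$-group $P$ on a sphere, it gives a real representation $V$ such that the fixed set of each $H\le P$ has the mod-$p$ homology of the unit sphere of $V^H$. Taking $H=1$ gives $\dim V=n$. For $H\ne1$, the fixed set has dimension less than $n-1$, so $V^H\ne V$. Thus $V$ is faithful.

If $p>n$, every complex irreducible constituent of such an embedding has dimension a power of $p$ that is at most $n$, and so has dimension one. Then $P$ is abelian of odd order and embeds in the torus $SO(2)^{\lfloor n/2\rfloor}$. These Sylow subgroups have coprime orders, so their product embeds in the same torus.

The group $\Gamma$ is the product of its Sylow subgroups. Use one block of dimension $n$ for each prime up to $n$, and one further block for all larger primes. ∎

Theorems A.9 and A.10, with $\pi(n)\sim n/\log n$, prove Theorem 5.

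**Corollary A.11 (Polytopes).** *For $n\ge56x+13$, the group $G_x$ embeds in the combinatorial automorphism group of a simplicial $n$-polytope.*

*Proof.* A smooth action of a finite group admits a smooth equivariant triangulation (Illman, 1978). Apply this to the action on $S^{n-1}$. Since the triangulation is smooth, it is a PL sphere.

Some iterated barycentric subdivision of every PL sphere is isomorphic to the boundary complex of a simplicial polytope (Adiprasito and Izmestiev, 2015). The action passes faithfully to each subdivision. ∎

Faithful width cannot increase on passing to a subgroup, so Corollary 6 follows from Corollary A.11 and the estimate in Theorem A.9.
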